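\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{argmax}

\title{Greedy Self-Selection in Tullock Contests:\\ A Short Proof of Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the game of \emph{self-selection in Tullock contests} (SSTC), workers pick among parallel contests and then compete against those who made the same choice. Thach, Chan, Parkes, and Lakhani proved that when the contests are identical and linear and each worker enters one of them, a greedy algorithm finds a pure-strategy Nash equilibrium in polynomial time: Let the workers best-respond once, from the highest value to the lowest. Their proof is an induction that tracks which workers stop exerting effort after each arrival and each deviation. We prove the same theorem, for all positive values and all ways of breaking ties, without the induction or the tracking. Given a proposed deviation, we freeze every worker's share function at the total effort that the deviation would produce. The frozen shares are additive weights, and a single comparison of two weights, as in selfish load balancing, shows that the deviation does not pay. We also give a short proof of the companion theorem on platform optimality.
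\end{abstract}

\section{Introduction}

A crowdsourcing platform runs many contests at once, and it can advise its workers on where to compete. Such advice is stable only if no worker, on seeing where the others went, would prefer another contest. Stability is delicate because effort is chosen after entry. When a worker switches contests, the participants in both contests revise their efforts, and some may stop working or start again.

Thach, Chan, Parkes, and Lakhani \cite{thach} study this problem as the game of \emph{self-selection in Tullock contests} (SSTC). Their main theorem \cite[Theorem~2]{thach} concerns \emph{special SSTC}, in which each worker, or \emph{contestant}, enters one contest, production and cost equal effort, and values vary across contestants but not across contests. It says that their greedy algorithm, GRAF, finds a pure-strategy Nash equilibrium (PSNE) in polynomial time. The algorithm is a single loop, which prompts the following question.

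\begin{quote}
\emph{Does GRAF have a correctness proof that is about as simple as the algorithm?}
\end{quote}

\paragraph{Existing Efforts and Their Limits.}
The only earlier proof we know is in the supplementary material of \cite{thach}. It proceeds by induction on arrivals and establishes two claims: Nobody wants to leave the newcomer's contest, and nobody wants to move into it. Both claims are proved from a closed form for total effort that depends on which contestants are \emph{active}, i.e., exert positive effort. The argument therefore branches on whether the newcomer, the deviator, and the incumbents are active before and after a move. The second claim also requires a contradiction derived from two auxiliary inequalities.

\paragraph{Our Approach.}
We combine two known ideas. One is the \emph{share function} of Cornes and Hartley \cite{cornes}, which expresses a contestant's winning probability in terms of the total effort in the contest. The other is the analysis of largest-first scheduling in selfish load balancing \cite{fotakis,vocking}, which compares a would-be deviator with the last job placed on the same machine. That analysis does not apply as it stands, since total effort is not additive over contestants and an inactive contestant is indifferent to it. We handle both obstacles by evaluating all share functions at one point, the total effort of the contest that the deviator would join, with the deviator included. The resulting weights are additive, and contestants too weak to matter get weight zero.

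\paragraph{Contributions.}
The theorems below are due to \cite{thach}; our contribution is their proofs.
\begin{enumerate}
    \item We prove that GRAF returns a PSNE (Theorem~\ref{thm:psne}) using a two-line lemma and one inequality between weights. The proof treats all deviations alike and never compares active sets. Its only input is the classical solution of a single contest, which \cite{thach} also uses.
    \item We prove that, with equal values and at least twice as many contestants as contests, all equilibria are optimal for the platform (Theorem~\ref{thm:opt}). One affine upper bound replaces the computation of the optimum.
\end{enumerate}

\paragraph{Outline.}
Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:graf} contains both proofs in full. Section~\ref{sec:related} traces the ideas we use, and Section~\ref{sec:conclusion} concludes. To keep the paper self-contained, Appendix~\ref{app} rederives the solution of a single contest.

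\section{Preliminaries}\label{sec:prelim}

We recall a single contest in Section~\ref{subsec:tullock}, the selection game in Section~\ref{subsec:sstc}, and the platform's goal in Section~\ref{subsec:obj}. Throughout, the contestants $N=\{1,\ldots,n\}$ are numbered so that their values satisfy $v_1\ge\cdots\ge v_n>0$. We write $S+i$ for $S\cup\{i\}$.

\subsection{Tullock Contest}\label{subsec:tullock}

In a linear Tullock contest \cite{tullock} among a nonempty set $S\subseteq N$, each $i\in S$ picks an effort $e_i\ge0$ and receives utility
\[
    v_i\,\frac{e_i}{\sum_{h\in S}e_h}-e_i ,
\]
where the fraction is read as $1/|S|$ if all efforts vanish. For $x\ge0$, define the \emph{share functions}
\[
    w_i(x)=\max\Big\{0,\;1-\frac{x}{v_i}\Big\},
    \qquad
    w_S(x)=\sum_{i\in S}w_i(x).
\]
The function $w_S$ is continuous, starts at $w_S(0)=|S|\ge1$, and decreases strictly until it reaches zero, where it stays. Hence $w_S(x)=1$ has exactly one solution $X(S)\ge0$, and
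\begin{equation}\label{eq:root}
    X(S)\le x \iff w_S(x)\le1 .
\end{equation}

\begin{theorem}[\cite{hillman,stein,cornes}]\label{thm:tullock}
The contest among $S$ has exactly one equilibrium in pure strategies. In it, the total effort is $X(S)$, and each $i\in S$ has utility
\[
    U_i(S)=v_i\,w_i\big(X(S)\big)^2 .
\]
\end{theorem}

The usual closed form follows from \eqref{eq:root}. Let $\Gamma_p$ be the sum of $1/v_i$ over the first $p$ members of $S$. The members with $1-x/v_i>0$ come first, so $w_S(x)=\max_{0\le p\le|S|}(p-x\Gamma_p)$. Therefore
\begin{equation}\label{eq:closed}
    X(S)=\max_{1\le p\le|S|}\frac{p-1}{\Gamma_p}.
\end{equation}
We use this formula only to bound the running time.

\subsection{Self-Selection in Tullock Contests}\label{subsec:sstc}

A \emph{special SSTC} game has a set $M=\{1,\ldots,m\}$ of linear Tullock contests, each worth $v_i$ to contestant $i$. Every contestant first selects one contest, and each nonempty contest is then played as in Theorem~\ref{thm:tullock}. A \emph{self-selection outcome} is thus a partition $\mathbf{C}=(C_1,\ldots,C_m)$ of $N$ into possibly empty sets, and it gives utility $U_i(C_j)$ to each $i\in C_j$.

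\begin{definition}\label{def:psne}
An outcome $\mathbf{C}$ is a PSNE if $U_\ell(C_j)\ge U_\ell(C_k+\ell)$ for all distinct $j,k\in M$ and all $\ell\in C_j$.
\end{definition}
In the terminology of \cite{thach}, this says that every contestant has zero \emph{regret}.

\subsection{Platform Objective}\label{subsec:obj}

The platform seeks to maximize the \emph{overall effort}
\[
    OE(\mathbf{C})=\sum_{j\in M}X(C_j),\qquad\text{where } X(\emptyset)=0 .
\]
The formulation in \cite{thach} also requires nonnegative utilities. By Theorem~\ref{thm:tullock}, every outcome meets this requirement.

\section{GRAF: A Direct Analysis for Special SSTC}\label{sec:graf}

Algorithm~\ref{alg:graf} restates \cite[Algorithm~2]{thach} in our notation. We prove that it reaches an equilibrium in Section~\ref{subsec:psne} and turn to overall effort in Section~\ref{subsec:opt}.

\begin{algorithm}[h]
\caption{GRAF for special SSTC \cite{thach}}\label{alg:graf}
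\begin{algorithmic}[1]
    \REQUIRE Values $v_1\ge\cdots\ge v_n>0$ and a set $M$ of contests
    \ENSURE An outcome $\mathbf{C}$
    \STATE Set $C_j=\emptyset$ for all $j\in M$
    \FOR{$i=1,\ldots,n$}
        \STATE Pick any $j\in\argmax_{k\in M}U_i(C_k+i)$ and add $i$ to $C_j$
    \ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Zero-Regret Contestants}\label{subsec:psne}

Whether a contestant reaches a given utility can be decided by adding up shares.

\begin{lemma}\label{lem:test}
Let $i\in S$, and let $x\ge0$ satisfy $w_i(x)>0$. Then
\[
    U_i(S)\ge v_i\,w_i(x)^2 \iff w_S(x)\le1 .
\]
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:tullock}, the left side says that $w_i(X(S))\ge w_i(x)$. Since $w_i(x)>0$, this holds exactly when $X(S)\le x$. Now apply \eqref{eq:root}.
\end{proof}

\begin{theorem}[{\cite[Theorem~2]{thach}}]\label{thm:psne}
Every special SSTC game has a PSNE. Algorithm~\ref{alg:graf} runs in polynomial time and returns a PSNE, however its ties are broken.
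\end{theorem}

\begin{proof}
Let $\mathbf{C}$ be the output, and let $C_j^{<i}=\{h\in C_j: h<i\}$ be the members of contest $j$ just before $i$ chooses. Fix $\ell\in C_j$ and $k\ne j$. Put $x=X(C_k+\ell)$, and call $w_h=w_h(x)$ and $w(S)=w_S(x)$ the \emph{weights} of a contestant $h$ and a set $S$. Then
\[
    w_1\ge\cdots\ge w_n\ge0,
    \qquad w(C_k+\ell)=1,
    \qquad U_\ell(C_k+\ell)=v_\ell w_\ell^2 .
\]
We must show that $U_\ell(C_j)\ge v_\ell w_\ell^2$. Utilities are nonnegative, so we may assume $w_\ell>0$.

Let $i$ be the last member of $C_j$ with positive weight. Then $i\ge\ell$, so $w_i\le w_\ell$ and
\begin{equation}\label{eq:key}
    w(C_k^{<i}+i)\;\le\;w(C_k+\ell)\;=\;1 .
\end{equation}
By Lemma~\ref{lem:test}, contest $k$ offered $i$ a utility of at least $v_iw_i^2$ at $i$'s turn. Contest $j$ offered at least as much, because $i$ chose it. So Lemma~\ref{lem:test} gives $w(C_j^{<i}+i)\le1$. All later members of $C_j$ have weight zero, and hence $w(C_j)\le1$. Lemma~\ref{lem:test}, now applied to $\ell$, yields $U_\ell(C_j)\ge v_\ell w_\ell^2$. Thus $\mathbf{C}$ is a PSNE.

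As for the running time, the algorithm evaluates $nm$ utilities, each with $O(n)$ arithmetic operations by \eqref{eq:closed}. For rational values, all numbers involved have polynomial bit length, since each $\Gamma_p$ is a sum of at most $n$ reciprocals of inputs.
\end{proof}

\paragraph{Why No Further Cases Arise.}
The weights are fixed once the deviation is fixed, so they do not change when contestants enter or leave a set. They need not be the actual winning probabilities in any contest other than $C_k+\ell$. In particular, we never ask who is active in $C_j$, or who was active at an earlier step. It does matter that $i$ is the last member \emph{of positive weight}. The very last member of $C_j$ may have faced zero utility everywhere, in which case that choice was arbitrary.

The induction in \cite{thach} also shows that every intermediate outcome is a PSNE among the contestants placed so far. This follows by applying Theorem~\ref{thm:psne} to the game with only those contestants.

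\subsection{Platform Optimality}\label{subsec:opt}

A special SSTC game is \emph{uniform} if all contestants have the same value $v$.

\begin{theorem}[{\cite[Theorem~3]{thach}}]\label{thm:opt}
If the game is uniform and $n\ge2m$, then each PSNE maximizes $OE$ over all outcomes.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:tullock}, a contest with $c\ge1$ members gives each of them utility $v/c^2$ and has total effort $v\,g(c)$, where $g(c)=1-1/c$. Set $g(0)=0$.

Fix a PSNE, and let $t$ be the size of its smallest contest. A member of a contest of size at least $t+2$ would gain by moving there. So all sizes are $t$ or $t+1$, and $n\ge2m$ forces $t\ge2$.

Let $L$ be the affine function that agrees with $g$ at $t$ and $t+1$. Since $g$ is concave on $[1,\infty)$, we have $g(c)\le L(c)$ for every integer $c\ge1$. This also holds for $c=0$, because $L(0)=1-\frac1t-\frac1{t+1}>0$. Hence every outcome $\mathbf{C}$ satisfies
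\[
    OE(\mathbf{C})=v\sum_{j\in M}g(|C_j|)\;\le\; v\sum_{j\in M}L(|C_j|)=v\,m\,L(n/m).
\]
The right side does not depend on $\mathbf{C}$, and the PSNE attains it.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Self-Selection in Tullock Contests.}
The model, the algorithm, and Theorems~\ref{thm:psne} and~\ref{thm:opt} are taken from Thach et al.\ \cite{thach}. They report that part of their work first appeared in a three-page extended abstract by Chan, Parkes, and Lakhani \cite{chan}, whose text we have not consulted. The first claim in their proof of Theorem~\ref{thm:psne} already compares a deviator with a later entrant of no greater value. Inequality \eqref{eq:key} makes this comparison with fixed weights and against the \emph{final} membership of the other contest. Fixed weights remove the subcases of their first claim, and using the final membership removes the induction and their second claim. For Theorem~\ref{thm:opt}, the balancing step and the use of concavity follow \cite{thach}; only the bound by $L$ differs. Earlier, Bernerg{\aa}rd and W\"arneryd \cite{bernergard} gave conditions under which equilibrium self-allocation maximizes aggregate effort.

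\paragraph{Share Functions.}
The equilibrium of a linear contest with unequal values goes back to Hillman and Riley \cite{hillman} and Stein \cite{stein}. Describing it by shares that sum to one is the method of Cornes and Hartley \cite{cornes}. The equation $w_S(x)=1$ also appears, in the form used here, in D\'iaz-Garc\'ia, Paarporn, and Marden \cite{diaz}. Lemma~\ref{lem:test} is an immediate consequence of this standard description.

\paragraph{Selfish Load Balancing.}
Placing jobs in decreasing order of size is Graham's longest-processing-time rule \cite{graham}. Fotakis et al.\ \cite{fotakis} proved that it produces a pure Nash equilibrium on related machines; see also V\"ocking \cite{vocking}. The reason is that the last job on a machine is its smallest, so a machine that did not attract this job cannot attract a larger one. Our proof borrows that idea but does not invoke their theorem. In load balancing the weights are part of the input, whereas ours are chosen anew for each deviation.

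\section{Conclusion}\label{sec:conclusion}

Once the share functions are frozen at the right total effort, each contest behaves like a bin of capacity one. The deviator fits in the target contest, so the last positive-weight member of the deviator's own contest would have fit there too. That member chose a best response, so the deviator's own contest is within capacity, and moving brings no gain.

\paragraph{Limitations and Future Work.}
Like the original theorem, our proof covers special SSTC only. It needs the weights to be the same in all contests and to be nonincreasing along the order of insertion. The order cannot be arbitrary. If $m=2$ and values $1,1,2$ are inserted in that order, the first two contestants separate, and the one joined by the third gets $1/9$ but would get $1/4$ by moving. With contest-dependent values, a common order need not exist, and we make no claim about equilibria in that setting.

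\section*{Disclosure of LLM Use}
The proofs and text of this paper were produced by a large language model, building on the sources credited above.

\appendix
\section{Supplementary Material}\label{app}

The following standard derivation is included for completeness.

\begin{proof}[Proof of Theorem~\ref{thm:tullock}]
A lone contestant $i$ wins at any effort, so exerts none and receives $v_i$. This agrees with $X(\{i\})=0$. Now let $|S|\ge2$.

In an equilibrium, everyone faces positive opposing effort. Indeed, against zero opposing effort, $i$ earns $v_i-e_i$ from $e_i>0$ and $v_i/|S|$ from $e_i=0$, so $i$ has no best response.

Consider any profile in which everyone faces positive opposing effort, and let $E$ be its total effort. The utility of $i$ is concave in $i$'s own effort, and its derivative at this profile is
\[
    \frac{v_i(E-e_i)}{E^2}-1=\frac{v_i}{E}\Big(1-\frac{E}{v_i}-\frac{e_i}{E}\Big).
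\]
The effort $e_i$ is a best response exactly when this derivative is zero, or is nonpositive with $e_i=0$. Equivalently, $e_i=E\,w_i(E)$. In an equilibrium, summing over $i\in S$ gives $w_S(E)=1$. So $E=X(S)$, and all efforts are determined.

Conversely, let $E=X(S)$, which is positive because $w_S(0)\ge2$. The efforts $e_i=E\,w_i(E)$ sum to $E$, and each is less than $E$. So everyone faces positive opposing effort and plays a best response. Finally, $i$ wins with probability $w_i(E)$ and has utility $(v_i-E)\,w_i(E)=v_i\,w_i(E)^2$.
\end{proof}

\end{document}
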